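\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}

\title{Optimal Control of Multiclass Fluid Queueing Networks:\\ The Size of an Optimal Policy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how large an optimal policy for a multiclass fluid queueing network (MFQNET) has to be. By a theorem of Bertsimas and Kim, some optimal policy is constant on regions cut out by hyperplanes through the origin, and can therefore be written as a decision tree with hyperplane splits. That theorem gives no bound on size. We prove that, for networks with $n$ classes, the worst-case number of hyperplanes is $2^{2^{\Theta(n)}}$ and the worst-case depth of the tree is $2^{\Theta(n)}$. For reentrant lines with $m$ servers, where $m$ exceeds an absolute constant, the worst-case depth is $(2n/m)^{\Theta(m)}$. The upper bounds need no nondegeneracy assumption, and they extend to finite horizons and to robust MFQNETs. The lower bounds are unconditional. They hold already for the decision whether one given server should work or idle.
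\end{abstract}

\section{Introduction}

Multiclass queueing networks describe factories, hospitals and communication systems in which several kinds of jobs compete for the same servers. Their exact control is out of reach in general \citep{PT}. A standard remedy is to replace the jobs by fluids, solve the resulting multiclass fluid queueing network (MFQNET), and translate the solution back \citep{Meyn}.

The fluid control problem is a separated continuous linear program, and much is known about its solution from one given initial state. Some optimal control is piecewise constant in time \citep{ANP,Pullan}. Under nondegeneracy assumptions, \citet{Weiss08} and \citet{SW20} describe it by a finite sequence of bases, which stays optimal on a polyhedral region of boundary data. \citet{Weiss99} gives a polynomial algorithm that minimizes total inventory in a reentrant line with two servers and no arrivals. \citet{FS} give an approximation scheme for general networks, and note that exact solutions were not known to have polynomial size.

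Control in real time calls for a policy, that is, a rule that maps every state to a control. \citet{ABR} derive optimal policies for particular networks. The main theorem of \citet{BK} states that every MFQNET has a piecewise constant optimal policy whose pieces are separated by hyperplanes through the origin. On this basis, they learn policies using Optimal Classification Trees with hyperplane splits (OCT-H).

Their theorem does not say how many hyperplanes are needed or how deep the tree must be. Computational hardness does not answer this question, because a tree is built offline for one fixed network. For instance, even NP-hard integer programs with varying costs have exact tree policies of polynomial depth \citep{Guyard}.

In this paper, we strengthen the theorem to a quantitative one with matching upper and lower bounds. Consider a network with $n$ classes and $m$ servers, in which $a$ classes receive external arrivals, and let $q=\min\{n,2m+a\}$. We make four contributions.
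\begin{enumerate}
\item We construct an optimal policy with at most $N\le(5n/q)^{2q}$ different controls, at most $8^{(n+1)N}$ hyperplanes through the origin, and a tree of depth $O(n^6N)$ (Theorem~\ref{th:upper}). Ties and zero costs are allowed. The result also covers finite horizons under arbitrary load.
\item For fixed $m$ and $a$, the depth is polynomial in $n$, and an optimal trajectory can be computed in polynomial time (Corollary~\ref{co:alg}). This extends the polynomial solvability shown by \citet{Weiss99}.
\item We construct reentrant lines in which the optimal action of the first server alternates doubly exponentially often along a segment of strictly positive states (Theorem~\ref{th:lower}). Under a suitable distribution of states, a tree of polynomial depth predicts this action hardly better than a coin.
\item We conclude that the worst-case depth and the logarithm of the worst-case number of hyperplanes are both $2^{\Theta(n)}$ in general, and both $(2n/m)^{\Theta(m)}$ for reentrant lines (Theorem~\ref{th:sharp}).
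\end{enumerate}

The closest earlier work on the upper bound is the theory of base sequences cited above. Counting such sequences already suggests a doubly exponential bound for nondegenerate problems. We add a consistent policy for degenerate problems, the dependence on $m$ and $a$, and the bound on depth. We know of no earlier doubly exponential lower bound for these policies. Our proofs do not use the argument of \citet{BK}, which describes a trajectory by the times at which the classes first empty. In our examples, a class can empty and refill exponentially often.

Section~\ref{sec:back} defines the problem and recalls the result on trees that we need. Section~\ref{sec:upper} proves the upper bounds, Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conc} concludes.

\paragraph{Notational conventions}
Vectors and matrices are set in boldface, $\bm e$ is the all-ones vector, and $[n]=\{1,\dots,n\}$. We write $x^+=\max\{x,0\}$ and $x^-=(-x)^+$, and $|\bm x|$ is the $\ell^1$ norm. A convex cone is a convex set that is closed under multiplication by positive scalars. It need not be topologically closed. Statements about derivatives hold almost everywhere.

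\section{Background}\label{sec:back}

This section introduces the control problem, its robust version, and our two measures of the size of a policy.

\subsection{Optimal Control of MFQNETs}

There are $n$ classes and $m\le n$ servers. Class $i$ is served by server $s(i)$ at rate $\mu_i>0$, has external arrival rate $\lambda_i\ge0$, and has holding cost $c_i\ge0$. Served fluid either joins one fixed successor class or leaves, and the routing has no cycles. Column $i$ of $\bm A$ has the entry $-\mu_i$ in row $i$, the entry $\mu_i$ in the row of the successor if there is one, and zeros elsewhere. Thus $\bm A$ is invertible and $-\bm A^{-1}\ge\bm0$.

Let $\bm D$ be the server-class incidence matrix, and let $\mathcal U=\{\bm u\ge\bm0:\bm D\bm u\le\bm e\}$. The control problem is
\begin{equation}\label{eq:fluid}
\min\int_0^T\bm c^\top\bm x(t)\,dt
\quad\text{s.t.}\quad
\dot{\bm x}(t)=\bm A\bm u(t)+\bm\lambda,\quad \bm u(t)\in\mathcal U,\quad \bm x(t)\ge\bm0,\quad \bm x(0)=\bm x_0.
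\end{equation}
We let $a$ be the number of classes with $\lambda_i>0$. A \emph{reentrant line} has the single route $1\to2\to\dots\to n$, and only Class 1 may receive external arrivals.

\citet{BK} assume that the loads, which are the entries of $-\bm D\bm A^{-1}\bm\lambda$, are below one, and that the horizon is long enough to empty the network. We represent this setting by $T=\infty$, and we assume the load condition whenever $T=\infty$. We write $V(\bm x_0)$ for the optimal cost in this case. The function $V$ is convex because the problem is linear.

For $T=\infty$, a map $\bm\pi:\mathbb R^n_{\ge0}\to\mathcal U$ is an \emph{optimal policy} if every initial state has an optimal solution whose control is piecewise constant, is right-continuous, and satisfies $\bm u(t)=\bm\pi(\bm x(t))$ for all $t$. For finite horizons, we require $\bm u(t)=\bm\pi(\bm x(t),T-t)$ for $t<T$ instead.

\subsection{Robust MFQNETs}\label{sec:rob}

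The robust problem of \citet{BNP}, also treated by \citet{BK}, protects against deviations in the service times. It has the same objective and state constraints as Problem~\eqref{eq:fluid}. We need only the following features of it. The control ranges over a polyhedron given by $3n+2m$ inequalities. The velocity $\dot{\bm x}$ is an affine function of the control, and it is bounded on this polyhedron. The zero control is feasible and has velocity $\bm\lambda$. If all deviations are zero, the problem is equivalent to Problem~\eqref{eq:fluid}.

\subsection{Classification Trees with Hyperplane Splits}

A policy or a partition is \emph{separated by $H$ hyperplanes through the origin} if it is determined by the signs, in $\{-,0,+\}$, of $H$ nonzero linear forms. A \emph{tree} is a binary tree that tests one affine inequality at each internal node and outputs a control at each leaf. These are the trees that OCT-H fits. The states that reach a given leaf form a convex set.

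The next lemma relates the two notions.

\begin{lemma}[\citealp{KLM}]\label{le:klm}
For any $H\ge2$ linear forms on $\mathbb R^d$, $d\ge2$, there is a tree of depth $O(d^4\log d\log H)$ that determines all their signs at every point. Its splits pass through the origin.
\end{lemma}

\begin{proof}
This is Theorem 1.1 of \citet{KLM}, with each three-way sign test replaced by two binary tests.
\end{proof}

\section{Upper Bounds for the Optimal Control of MFQNETs}\label{sec:upper}

We first reduce Problem~\eqref{eq:fluid} to finite convex quadratic programs and read off a policy from them. We then draw the consequences for computation and for robust networks.

\subsection{Theoretical Results}

Let $\mathcal P=\bm A\mathcal U+\bm\lambda$ be the polytope of velocities. For $Z\subseteq[n]$, let $\mathcal P_Z=\{\bm v\in\mathcal P:v_i=0\text{ for }i\in Z\}$. A velocity is \emph{basic} if it is a vertex of some $\mathcal P_Z$. Let $N$ be the number of basic velocities. Our first lemma bounds this number.

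\begin{lemma}\label{le:count}
With $q=\min\{n,2m+a\}$, we have $N\le(5n/q)^{2q}\le25^n$.
\end{lemma}

\begin{proof}
Let $\bm v=\bm A\bm u+\bm\lambda$ be basic, with support $S$. Then $\bm v$ is a vertex of $\mathcal P_{[n]\setminus S}$. We show that $|S|\le 2m+a$.

Draw an arc from each class $i$ with $u_i>0$ to its successor, using an extra node $0$ for the exit. These arcs form a forest. Let $W$ be the set of their endpoints and $p$ the number of components, so that there are $|W|-p$ arcs. Put $S'=W\cap(S\cup\{0\})$.

Suppose that $|W|-p>|W\setminus S'|+m$. Then some $\bm\delta\ne\bm0$, supported where $\bm u$ is positive, satisfies $\bm D\bm\delta=\bm0$ and $[\bm A\bm\delta]_i=0$ for $i\in W\setminus S'$. The last equation also holds for $i\notin W$. Hence $\bm v\pm\epsilon\bm A\bm\delta\in\mathcal P_{[n]\setminus S}$ for small $\epsilon$, which is impossible at a vertex. Therefore $|S'|\le p+m$.

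Each component has a node without an outgoing arc, and this node is in $S'$. It has another node without an incoming arc, and that node is in $S'$ unless it receives external arrivals. If $a'$ classes in $W$ receive external arrivals, we get $|S'|\ge2p-a'$. It follows that $p\le m+a'$ and $|S'|\le2m+a'$. Outside $W$ we have $v_i=\lambda_i$, so $|S|\le2m+a$.

The polytope $\mathcal P_{[n]\setminus S}$ lies in $\mathbb R^S$ and is given by $n+m\le2n$ inequalities. Thus
\[
N\le\sum_{j=0}^{q}\binom nj\binom{2n}j\le\sum_{j=0}^{2q}\binom{3n}{j}\le\Big(\frac{5n}{q}\Big)^{2q}.
\]
The last expression increases with $q$ on $[1,n]$.
\end{proof}

To obtain a policy, we must break ties consistently across states. Fix $\tilde{\bm c}>\bm0$ such that $\tilde{\bm c}^\top\bm v$ takes distinct values on the basic velocities. List them as $\bm v^1,\dots,\bm v^N$, in increasing lexicographic order of $(\bm c^\top\bm v,\tilde{\bm c}^\top\bm v)$. For finite $T$, call a feasible trajectory \emph{preferred} if it lexicographically minimizes
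\[
\Big(\int_0^T\bm c^\top\bm x\,dt,\ \int_0^T\tilde{\bm c}^\top\bm x\,dt\Big).
\]

Call a trajectory \emph{ordered} if it uses $\bm v^k$ while the remaining time lies in $(r_k,r_{k-1}]$, where $r_0=T$ and $r_N=0$. The vector $\bm r=(r_1,\dots,r_{N-1})$ describes a feasible ordered trajectory exactly when
\begin{equation}\label{eq:qp}
r_{k-1}\ge r_k,\qquad \bm x_0+\sum_{j\le k}(r_{j-1}-r_j)\bm v^j\ge\bm0,\qquad k\in[N].
\end{equation}
Put $\alpha_k=\bm c^\top(\bm v^{k+1}-\bm v^k)\ge0$ and $\tilde\alpha_k=\tilde{\bm c}^\top(\bm v^{k+1}-\bm v^k)$. Note that $\tilde\alpha_k>0$ whenever $\alpha_k=0$. Define
\[
F_1(\bm r)=\sum_k\alpha_kr_k^2,\qquad F_2(\bm r)=\sum_{k:\,\alpha_k=0}\tilde\alpha_kr_k^2 .
\]
The proof of the next lemma uses two known ideas: the extreme point argument of \citet{ANP}, and the monotonicity of the cost slope, for which see \citet{SW14}.

\begin{lemma}\label{le:order}
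For every $\bm x_0\ge\bm0$ and finite $T>0$, there is exactly one preferred trajectory. It is ordered. Its vector $\bm r$ is the unique minimizer of $F_2$ among the minimizers of $F_1$ subject to \eqref{eq:qp}.
\end{lemma}

\begin{proof}
The feasible trajectories are the nonnegative paths from $\bm x_0$ with $\bm x(t')-\bm x(t)\in(t'-t)\mathcal P$ for $t<t'$. They form a compact convex set in the uniform norm, which contains the path $\bm x_0+t\bm\lambda$. The preferred trajectories form a nonempty compact face of this set. Let $\bm x$ be an extreme point of the face, and hence of the whole set.

We first show that $\dot{\bm x}$ is basic almost everywhere. Let $Z(t)=\{i:x_i(t)=0\}$. Nonnegativity gives $\dot{\bm x}(t)\in\mathcal P_{Z(t)}$ almost everywhere. Suppose that $\dot{\bm x}(t)$ fails to be a vertex of this polytope on a set $X$ of positive measure. There are finitely many sets $Z$ and finitely many faces of each $\mathcal P_Z$. After shrinking $X$, we may therefore assume that $Z(t)=Z$ and $\dot{\bm x}(t)\pm\bm\delta\in\mathcal P_Z$ on $X$, for fixed $Z$ and $\bm\delta\ne\bm0$. We may also assume that $X$ lies in a compact interval on which $x_i>0$ for all $i\notin Z$.

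Split $X$ into an earlier part $X_1$ and a later part $X_2$ of equal measure, and let $g(t)=\int_0^t(1_{X_1}-1_{X_2})$. The function $g$ is nonzero and vanishes outside the interval, and $\delta_i=0$ for $i\in Z$. So both $\bm x\pm\epsilon g\bm\delta$ are feasible for small $\epsilon$. This contradicts extremality.

Next, replacing a piece of $\bm x$ by its chord preserves feasibility. If $\bm c^\top\bm x(t)$ were not convex, it would lie strictly above its chord on some open interval, and the replacement would lower the cost. So $\bm c^\top\bm x(t)$ is convex, and it has finitely many slopes. On an interval where it is affine, chord replacements do not change the first objective, so $\tilde{\bm c}^\top\bm x(t)$ is convex there. Hence $\bm x$ is ordered.

For an ordered trajectory,
\begin{equation}\label{eq:cost}
\int_0^T\bm c^\top\bm x\,dt=T\bm c^\top\bm x_0+\tfrac12T^2\bm c^\top\bm v^1+\tfrac12\sum_k\alpha_kr_k^2,
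\end{equation}
and the same formula holds with tildes. By strict convexity, all minimizers of $F_1$ agree in the coordinates with $\alpha_k>0$. Among them, the second objective equals $F_2/2$ plus a constant, and this determines the other coordinates. The face thus has only one extreme point. By the Krein--Milman theorem, it is a single trajectory.
\end{proof}

We can now prove our first main result, which strengthens Theorem 1 of \citet{BK}.

\begin{theorem}\label{th:upper}
For $T=\infty$, Problem~\eqref{eq:fluid} has an optimal policy $\bm\pi$ with the following properties.
\begin{enumerate}
\item[\bf(a)] Its values belong to a list of $N\le(5n/q)^{2q}$ controls that does not depend on $\bm c$. Along a trajectory, each value is used on at most one time interval.
\item[\bf(b)] The state space is partitioned into at most $2^{(n+1)N}$ convex cones, on each of which $\bm\pi$ is constant and the optimal cost is a quadratic form. The partition is separated by at most $8^{(n+1)N}$ hyperplanes through the origin.
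\item[\bf(c)] A tree of depth $O(n^6N)$, with all splits through the origin, computes $\bm\pi$ at every state.
\end{enumerate}
Each trajectory of $\bm\pi$ empties the network and is optimal for all sufficiently large finite $T$. For arbitrary finite horizons, and without the load condition, there is an optimal policy that satisfies (a)--(c) in the space of pairs $(\bm x,T)$.
\end{theorem}

\begin{proof}
We start with finite horizons. Let $\bm\pi(\bm x_0,T)$ be the first control of the preferred trajectory. Every tail of a preferred trajectory is preferred, so Lemma~\ref{le:order} shows that $\bm\pi$ is an optimal policy and satisfies (a).

System~\eqref{eq:qp} consists of $R=(n+1)N$ inequalities, which are homogeneous and linear in $(\bm x_0,T,\bm r)$. For $I\subseteq[R]$, let $\mathcal C_I$ be the set of pairs $(\bm x_0,T)$ whose preferred vector $\bm r$ has active set exactly $I$. The set $I$ determines the first $k$ with $r_{k-1}>r_k$, so $\bm\pi$ is constant on $\mathcal C_I$.

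The cone $\mathcal K_I$ of feasible directions at a point with active set $I$ depends only on $I$. Let $\mathcal K_I'$ consist of those $\bm\delta\in\mathcal K_I$ that have $\delta_k=0$ whenever $\alpha_k>0$. By convexity, a feasible $\bm r$ with active set $I$ is preferred if and only if
\[
\nabla F_1(\bm r)^\top\bm\delta\ge0\ \text{ for }\bm\delta\in\mathcal K_I,
\qquad
\nabla F_2(\bm r)^\top\bm\delta\ge0\ \text{ for }\bm\delta\in\mathcal K_I'.
\]
Each of the two cones has at most $2^R$ faces, so it is generated by at most $2^R+2N$ vectors. Hence the statement that $\bm r$ is preferred with active set $I$ is a system of at most $R+2(2^R+2N)\le4^R$ sign conditions on linear forms in $(\bm x_0,T,\bm r)$.

The solutions of this system form a convex cone, which is the graph of a function on $\mathcal C_I$. So $\mathcal C_I$ is a convex cone, and the function is additive and positively homogeneous. It is therefore the restriction of a linear map. This is the familiar structure of parametric quadratic programs \citep{BMDP}. Substituting the linear map for $\bm r$ describes $\mathcal C_I$ by the signs of at most $4^R$ linear forms in $(\bm x_0,T)$. There are $2^R$ sets $I$, so together with \eqref{eq:cost} this proves (b). Lemma~\ref{le:klm} then gives (c).

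We now pass to $T=\infty$. By the load condition, the control $-\bm A^{-1}(\bm\lambda+\epsilon\bm x)$ is feasible for $\bm x\ge\bm0$ and small $\epsilon>0$. Thus
\begin{equation}\label{eq:drain}
\text{for every }\bm x\ge\bm0\text{ there is }\epsilon>0\text{ with }-\epsilon\bm x\in\mathcal P.
\end{equation}
Call $\bm v^k$ \emph{descending} if $(\bm c^\top\bm v^k,\tilde{\bm c}^\top\bm v^k)$ is lexicographically negative. For small $\epsilon>0$, a suitable positive multiple $\bar{\bm c}$ of $\bm c+\epsilon\tilde{\bm c}$ satisfies $\bar{\bm c}^\top\bm v^k\le-1$ for all descending $\bm v^k$. These velocities come first in the order, and a preferred trajectory finishes with them at some time $t_0\le\bar{\bm c}^\top\bm x_0$.

Let $T>\bar{\bm c}^\top\bm x_0$. After $t_0$, the trajectory is lexicographically no better than standing still. If $\bm x(t_0)\neq\bm0$, then by \eqref{eq:drain} we can do strictly better by moving straight toward the origin. So $\bm x(t_0)=\bm0$, and the preferred trajectory stays there. By uniqueness, it is the same for all such $T$. Costs are nonnegative, so it is also optimal for $T=\infty$. Define $\bm\pi(\bm x)$ to be the value of $\bm\pi(\bm x,T)$ for all large $T$. This is an optimal policy, and it satisfies (a).

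For large $T$, a linear form that involves $T$ has the sign of its $T$-coefficient. Hence the convex cones $\{\bm x:(\bm x,T)\in\mathcal C_I\text{ for all large }T\}$ partition the state space, and the forms that do not involve $T$ separate them. Let $J_I(\bm x,T)$ be the quadratic form that gives the cost on $\mathcal C_I$. On the corresponding cone of states, $V(\bm x)=J_I(\bm x,T)$ for all large $T$, and so $V(\bm x)=J_I(\bm x,0)$. This proves (b), and (c) follows as before.
\end{proof}

\subsection{Algorithm}

The reduction above is constructive, and it is efficient when $N$ is small.

\begin{corollary}\label{co:alg}
For fixed $m$ and $a$, Problem~\eqref{eq:fluid} with rational data can be solved exactly in polynomial time.
\end{corollary}

\begin{proof}
The proof of Lemma~\ref{le:count} lists the basic velocities by solving polynomially many linear systems. The vector $\tilde{\bm c}=(1,j,\dots,j^{n-1})$ separates them for some positive integer $j\le nN^2$. We sort them and solve the two programs of Lemma~\ref{le:order}. Rational convex quadratic programs can be solved exactly in polynomial time \citep{KTK}. If $T=\infty$, we use the horizon $1+\bar{\bm c}^\top\bm x_0$, with $\bar{\bm c}$ chosen to have polynomial encoding length.
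\end{proof}

\subsection{Policies for Robust MFQNETs}

Apart from Lemma~\ref{le:count}, we have used only that $\mathcal P$ is a polytope, that $\bm\lambda\in\mathcal P$, and \eqref{eq:drain}. This gives the following extension.

\begin{corollary}
Theorem~\ref{th:upper} holds for robust MFQNETs with $N\le64^n$. For $T=\infty$, the load condition is replaced by the assumption that every state can be drained in finite time.
\end{corollary}

\begin{proof}
Let $\mathcal P$ be the set of velocities from Section~\ref{sec:rob}, and choose one control for each basic velocity. For fixed $Z$, distinct vertices of $\mathcal P_Z$ are images of distinct faces of a polyhedron with $3n+2m$ inequalities. Hence $N\le2^n2^{3n+2m}\le64^n$. The average velocity of a draining trajectory gives \eqref{eq:drain} for $\bm x\ne\bm0$. Since $\mathcal P$ contains both $\bm\lambda$ and a negative multiple of $\bm\lambda$, it also contains $\bm0$.
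\end{proof}

\section{Lower Bounds for Reentrant Lines}\label{sec:lower}

Throughout this section $T=\infty$. Fix integers $b\ge4$ and $k\ge1$, and put
\[
K=b^k-2,\qquad L=4K,\qquad \rho=1/64.
\]
For $\theta\in[0,1]$, define
\[
\theta_0=\theta,\quad\theta'_0=1,\qquad \theta_{j+1}=\rho|2\theta_j-\theta_j'|,\quad\theta'_{j+1}=\rho\theta'_j.
\]
Then $\theta_j'=\rho^j$, and $\theta_j/\rho^j$ is the $j$th iterate of the map $\theta\mapsto|2\theta-1|$. By induction on the number of iterations,
\begin{equation}\label{eq:tent}
\text{at }\theta=i/2^K,\qquad \theta_K=\rho^K\text{ if $i$ is even},\qquad \theta_K=0\text{ if $i$ is odd}.
\end{equation}

We build a line with $O(k)$ servers whose optimal trajectory carries out these $K$ iterations, starting from a value $\theta$ stored in the initial state. Near time $L$, the line draws an extra amount of fluid proportional to $\theta_K$ from Class 2. The first server is too slow to supply this fluid on demand, and surplus stock is costly. Its decision at time $0$ must therefore anticipate $\theta_K$.

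Several ingredients are classical. Iterating a tent map and counting oscillations is the method of \citet{Telgarsky} for neural networks. Our clock is a parametric linear program with exponentially many breakpoints, a phenomenon shown by \citet{Murty}. It is built from the usual representation of a piecewise linear function by convex combinations \citep{Dantzig}. Our memory alternates between two pairs of registers, as in a two-phase latch.

\subsection{Signals}

We first describe the computation without reference to a network. We list nonnegative variables, called \emph{signals}, and homogeneous linear constraints on them that do not depend on $\theta$. We also give a \emph{reference path}, which does depend on $\theta$. A star denotes the value of a quantity on this path.

\paragraph{Timers}
There are three timers, with reference values
\[
\sigma_1^*=(L-2-t)^+,\qquad\sigma_2^*=(L-t)^+,\qquad\sigma_3^*=(L+8-t)^+.
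\]
The linear form $h=(\sigma_3-\sigma_2)/8$ serves as the constant one. Indeed, $h^*=1$ on $[0,L]$, and $h^*$ falls linearly to $0$ on $[L,L+8]$. With $\bar t=\min\{t,L\}$, we have $Lh^*-\sigma_2^*=h^*\bar t$.

\paragraph{Gates}
A gate has signals $\gamma_0,\dots,\gamma_b$ and an input $\iota$, which is a linear form in earlier signals. Its constraints are
\begin{equation}\label{eq:gate}
\sum_i\gamma_i=h,\qquad\sum_ii\gamma_i=\iota.
\end{equation}
We will always have $\iota^*=h^*\alpha$ with $\alpha=\alpha(t)\in[0,b]$, and we set $\gamma_i^*=h^*(1-|\alpha-i|)^+$. This satisfies \eqref{eq:gate}. The \emph{odd sum} $\sum_{i\text{ odd}}\gamma_i$ then has reference value $h^*\dist(\alpha,2\mathbb Z)$.

For each $l\in[8]$, we use a chain of $k+1$ gates. The first has input $((L+8-l)h-\sigma_2)/(4b^{k-1})$, so that $\alpha=(\bar t+8-l)/(4b^{k-1})\in[0,b]$. Each of the next $k-1$ gates takes $b$ times the previous odd sum as its input. The last takes $4$ times the previous odd sum. Since $\dist(b\dist(\alpha,2\mathbb Z),2\mathbb Z)=\dist(b\alpha,2\mathbb Z)$, the last gate has $\alpha=\dist(\bar t-l,8\mathbb Z)$. We call its signal $\gamma_0$ the pulse $\psi_l$. Thus
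\[
\psi_l^*=h^*\big(1-\dist(\bar t-l,8\mathbb Z)\big)^+.
\]

Reading indices modulo $8$, define for $p\in\{0,1\}$ the linear forms
\[
B_p=\sum_{i=1}^7(8-i)\psi_{4p-4+i},\qquad\chi_p=\psi_{4p-2}+\psi_{4p-1}.
\]
Within $[0,L]$, they behave as follows for each $j\equiv p\pmod 2$.
\begin{itemize}
\item $B_p^*$ rises from $0$ to $7$ on $[4j-4,4j-3]$, and equals $4j+4-t$ on $[4j-3,4j+4]$.
\item $\chi_p^*$ rises from $0$ to $1$ on $[4j-3,4j-2]$, and equals $1$ on the \emph{window} $[4j-2,4j-1]$. It falls to $0$ at time $4j$ and stays there until $4j+5$.
\end{itemize}
After time $L$, both $\chi_p^*$ vanish, while $B_p^*=4h^*$ for $p\equiv K$ and $B_p^*=0$ for the other parity. In particular, the slope of $B_p^*$ is never below $-1$.

\paragraph{Registers}
There are four registers $y_p,y_p'$, where $p\in\{0,1\}$. In terms of the forms $\xi_p=y_p-B_p$ and $\xi_p'=y_p'-B_p$, we impose the ten inequalities
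\begin{equation}\label{eq:reg}
\begin{aligned}
\xi_p&\ge0,&\qquad \xi_p&\ge\pm\rho(2\xi_{1-p}-\xi'_{1-p})+\chi_p-h,\\
\xi_p'&\ge0,& \xi_p'&\ge\rho\,\xi'_{1-p}+\chi_p-h.
\end{aligned}
\end{equation}
Set $y_1^*=B_1^*$ on $[0,1]$. For $0\le j\le K$ with $j\equiv p$, and for $t\ge0$, set
\begin{equation}\label{eq:ref}
y_p^*(t)=
\begin{cases}
B_p^*(t)+(\theta_j+\chi_p^*(t)-1)^+,&4j-3\le t\le4j-2,\\
\max\{B_p^*(t),\ \theta_j+4j+4-t\},&4j-2\le t\le4j+5.
\end{cases}
\end{equation}
For $j\in\{K-1,K\}$, the second formula applies for all $t\ge4j-2$. The reference value of $y_p'$ is defined in the same way from $\theta_j'$.

\paragraph{Output and slacks}
For $p\equiv K$, the output signal $o$ obeys $o\ge\xi_p-\sigma_1$, and we set $o^*=(\xi_p^*-\sigma_1^*)^+$. Finally, we turn this inequality and the ten in \eqref{eq:reg} into equations by adding eleven slack signals. We collect all signals in a vector $\bm z$, and we write the $16k+27$ equations as $\bm E\bm z=\bm0$.

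The first lemma records the properties of the reference path.

\begin{lemma}\label{le:ref}
The path $\bm z^*$ is continuous, piecewise linear and nonnegative. It satisfies $\bm E\bm z^*=\bm0$ and vanishes for $t\ge L+8$. Moreover:
\begin{enumerate}
\item[\bf(a)] Timers and registers have slope at least $-1$, and $|\dot{\bm z}^*|\le\beta$ for an integer $\beta\ge1$ that does not depend on $\theta$.
\item[\bf(b)] $\bm z^*(0)$ is a nonconstant affine function of $\theta$.
\item[\bf(c)] $o^*(0)=0$ and $o^*\le\theta_K$. Equality holds on $[L-2,L]$, and $o^*$ is nonincreasing afterwards.
\end{enumerate}
\end{lemma}

\begin{proof}
The pieces of \eqref{eq:ref} agree at their endpoints because $0\le\theta_j\le1$. For $j\equiv p$, we have $\xi_p^*=\theta_j$ on $[4j-2,4j+4]\cap[0,L]$. After time $L$, the two functions $\xi_p^*$ are $(\theta_K-(t-L)/2)^+$ and $(\theta_{K-1}-(t-L))^+$. From this and \eqref{eq:ref}, $0\le\xi_p^*\le h^*$ at all times. The same statements hold with primes.

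It follows that \eqref{eq:reg} holds wherever $\chi_p^*=0$. The remaining times lie in intervals $[4j-3,4j]$ with $1\le j\le K$ and $j\equiv p$. There the other pair of registers holds $(\theta_{j-1},\theta'_{j-1})$, so \eqref{eq:reg} reads
\[
\xi_p\ge(\theta_j+\chi_p^*-1)^+,\qquad\xi_p'\ge(\theta_j'+\chi_p^*-1)^+.
\]
The reference path satisfies both inequalities, with equality on $[4j-3,4j-1]$. So the slacks are nonnegative.

Timers and gates do not depend on $\theta$, and the slopes of the registers lie in $[-1,7]$. This gives (a). At time $0$ we have $(y_0,y_0',y_1,y_1',o)=(4+\theta,5,0,0,0)$, which gives (b). For (c), use the formulas for $\xi_p^*$, together with $\sigma_1^*\ge1$ on $[0,L-3]$ and $\sigma_1^*=0$ from time $L-2$ on.
\end{proof}

The second lemma shows that a linear cost singles out the reference path, even if the equations may be violated at a price. Given $T_0\ge L+8$, write $\|\bm f\|=\int_0^{T_0}|\bm f(t)|\,dt$. Integrals without limits are over $[0,T_0]$. The symbol $\Delta$ denotes the difference from the reference value, as in $\Delta\bm z=\bm z-\bm z^*$.

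\begin{lemma}\label{le:sharp}
There are $\bm w\ge\bm0$ and $M>0$, independent of $\theta$ and $T_0$, with the following property. Let $\bm z\ge\bm0$ be a Lipschitz path with $\bm z(0)=\bm z^*(0)$ whose timers and registers have slope at least $-1$. Then
\[
\|\Delta\bm z\|\le\int\bm w^\top\Delta\bm z+M\|\bm E\bm z\|.
\]
\end{lemma}

\begin{proof}
Divide the signals into groups, in this order: the timers, the gates one at a time, the four registers, the output, and the slacks. For group $g$, with subvector $\bm z^g$, let
\[
\zeta=|\bm E\bm z|+\sum_{g'<g}|\Delta\bm z^{g'}|.
\]
We find $\bm w^g\ge\bm0$ and a common constant $C$ such that
\begin{equation}\label{eq:group}
\|\Delta\bm z^g\|\le\int(\bm w^g)^\top\Delta\bm z^g+C\|\zeta\|.
\end{equation}
This suffices. If there are $\bar g$ groups, multiply \eqref{eq:group} by $(C+1)^{\bar g-g}$ and add. The lemma follows because $C\sum_{g>g'}(C+1)^{\bar g-g}=(C+1)^{\bar g-g'}-1$.

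\emph{Timers.} Nonnegativity and the slope bound give $\Delta\sigma_i\ge0$, so weights $1$ work.

\emph{A gate.} Fix a time, and choose $0\le j<b$ such that $\gamma_i^*=0$ on $O=\{0,\dots,b\}\setminus\{j,j+1\}$. Then $\Delta\gamma_i\ge0$ for $i\in O$. Let $S_0$, $S_1$ and $S_2$ be the sums over all $i$ of $\Delta\gamma_i$, $i\Delta\gamma_i$ and $i^2\Delta\gamma_i$. We have
\[
\Delta\gamma_{j+1}=S_1-jS_0-\sum_{i\in O}(i-j)\Delta\gamma_i,\qquad
\Delta\gamma_j=(j+1)S_0-S_1+\sum_{i\in O}(i-j-1)\Delta\gamma_i.
\]
For $i\in O$, we also have $1+|i-j|+|i-j-1|\le2(i-j)(i-j-1)$. Hence
\[
\sum_i|\Delta\gamma_i|\le2\sum_i(i-j)(i-j-1)\Delta\gamma_i+O(b)(|S_0|+|S_1|)\le2S_2+O(b^2)(|S_0|+|S_1|).
\]
By \eqref{eq:gate}, $|S_0|+|S_1|\le O(b)\zeta$. So the weights $2i^2$ work.

\emph{Registers.} Consider $y_p$. Suppose that, at some time, one of its three inequalities in \eqref{eq:reg} is tight on the reference path. The path $\bm z$ violates that inequality by at most $|\bm E\bm z|$, because its slack is nonnegative. Subtracting gives
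\[
\Delta y_p\ge-\eta,\qquad\text{where }\ \eta=\rho\big(2|\Delta y_{1-p}|+|\Delta y'_{1-p}|\big)+C_0\zeta
\]
and $C_0$ is an absolute constant.

By the proof of Lemma~\ref{le:ref}, this covers all windows with $j\equiv p$ and $1\le j\le K$. The only times it can miss are those after a window at which the second term of the maximum in \eqref{eq:ref} is strictly larger than the first. Since $B_p^*$ is nonnegative and has slope at least $-1$, these times form, for each $j$, an interval of length at most $6$ that starts at $\max\{0,4j-1\}$.

On such an interval and on the window before it, $y_p^*$ has slope $-1$, so $\Delta y_p$ is nondecreasing. For $j=0$, this gives $\Delta y_p\ge0$ on the interval. For $j\ge1$, averaging over the window gives $\Delta y_p\ge-\int_{4j-2}^{4j-1}\eta$ on the interval. Altogether, $\|(\Delta y_p)^-\|\le7\|\eta\|$.

The same argument applies to $y_p'$, with $\eta=\rho|\Delta y'_{1-p}|+C_0\zeta$. Let $\bm y$ be the vector of the four registers. Using $|x|=x+2x^-$, we obtain
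\[
\|\Delta\bm y\|\le\int\bm e^\top\Delta\bm y+28\rho\|\Delta\bm y\|+56C_0\|\zeta\|.
\]
Since $28\rho<1/2$, weights $2$ work.

\emph{Output and slacks.} At each time, either $o^*=0$ or the inequality for $o$ is tight on the reference path. Thus $(\Delta o)^-\le O(1)\zeta$, and weight $1$ works. Each slack deviates by at most $O(1)\zeta$, so weights $0$ work.
\end{proof}

\subsection{The Network}

We now store the signals in the buffers of a reentrant line with any given arrival rate $\lambda>0$. Each equation will be enforced by a server that should never idle.

\paragraph{Blocks}
The signals of each gate form one block, and every other signal forms a block by itself. This gives $G=8k+27$ blocks. We number them so that the output is Block 1, and we put $f_g=\lambda+g$.

Consider a block with signals $z_1,\dots,z_r$. We give it a scale $\kappa$ and positive numbers $\omega_0,\dots,\omega_r$ that sum to one. For a timer or a register, take $\kappa=1+1/\beta$ and $\omega_1=1/\kappa$. For any other block, take $\kappa=1/\beta$ and all $\omega_i$ equal. Define linear forms $\phi_0,\dots,\phi_r$ by
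\[
\phi_i-\phi_{i-1}=\kappa z_i,\qquad\sum_i\omega_i\phi_i=0.
\]
Then $|\phi_i(\bm z)|\le\kappa|\bm z|\le2|\bm z|$. For a timer or a register, $\phi_0=-z_1$ and $\phi_1=z_1/\beta$. By Lemma~\ref{le:ref}(a), every block therefore satisfies
\begin{equation}\label{eq:speed}
\phi_i(\dot{\bm z}^*)\le1.
\end{equation}

\paragraph{Servers and classes}
Server 1 serves Class 1 only, at rate $\mu_1=f_1$. There is one further server for each block and one for each row of $\bm E$. Thus $m=24k+55$.

After Class 1, the route passes through Blocks $1,\dots,G$ in order. Block $g$ consists of stages $i=0,\dots,r$. Stage $i$ begins with a class of weight $\omega_i$ at the server of the block. It continues with one class at the server of each row $j$ that involves the block. This class has weight
\[
\frac{\omega_i}{n_j}+\epsilon\,\frac{E_{j,i}-E_{j,i+1}}{\kappa}.
\]
Here $n_j$ is the number of blocks that row $j$ involves, $E_{j,i}$ is the coefficient of the block's signal $z_i$ in that row, and $E_{j,0}=E_{j,r+1}=0$. We fix $\epsilon>0$ so small that all weights are positive. Each row involves a bounded number of blocks, so there are $n=O(bk)$ classes.

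For a class $l\ge2$, let $g(l)$ be its block, $\nu_l$ its weight, and $\varphi_l$ the form $\phi_i$ of its stage. Its service rate is $\mu_l=f_{g(l)}/\nu_l$. Summation by parts over the stages gives, for every server $j$ other than Server 1,
\begin{equation}\label{eq:server}
\sum_{l:\,s(l)=j}\nu_l=1,\qquad
\sum_{l:\,s(l)=j}\nu_l\varphi_l(\bm z)=
\begin{cases}0&\text{for the server of a block},\\ \epsilon[\bm E\bm z]_j&\text{for the server of row }j.\end{cases}
\end{equation}
In particular, all loads lie between $\lambda/(\lambda+G)$ and $\lambda/(\lambda+1)<1$.

The first class of a block is its \emph{reservoir}. Thus Class 2 is the reservoir of Block 1. For $i\ge1$, the first class $l$ of stage $i$ is the \emph{store} of $z_i$, and we read the signal from the state as $z_i=x_l/(f_g\kappa)$. The remaining classes of the block are \emph{transit} classes. The store of a timer or a register has service rate $f_g\kappa$. Hence these signals have slope at least $-1$ on every feasible trajectory.

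\paragraph{The reference trajectory}
We use the coordinates $Q_l=x_1+\dots+x_l$, in which the dynamics are $\dot Q_l=\lambda-\mu_lu_l$. Let $T_0=4f_G\beta(L+8)$ and $\hat o(t)=\max_{t'\ge t}o^*(t')$. On $[0,T_0]$, define
\[
Q_1^*=T_0-t-\frac{f_1\hat o}{2\beta},\qquad
Q_l^*=g(l)(T_0-t)+f_{g(l)}\varphi_l(\bm z^*)\quad(l\ge2).
\]
The corresponding controls are $u_1^*=1+\dot{\hat o}/(2\beta)\in[0,1]$ and $u_l^*=\nu_l(1-\varphi_l(\dot{\bm z}^*))$. They are nonnegative by \eqref{eq:speed}. By \eqref{eq:server}, they sum to exactly one at each server other than Server 1.

The state $\bm x^*$ is also nonnegative. Transit classes are empty, and the stores hold $\bm z^*$. In Block 1 we have $\phi_0=-o/(2\beta)$, so
\[
x_2^*=\frac{f_1}{2\beta}(\hat o-o^*)\ge0.
\]
Since $|\bm z^*(t)|\le\beta(L+8-t)^+$, Class 1 and the other reservoirs each hold at least $T_0-t-4f_G\beta(L+8-t)^+\ge0$. The network is empty at time $T_0$, and we keep it empty afterwards. By Lemma~\ref{le:ref}(c),
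\begin{equation}\label{eq:first}
u_1^*=1\text{ on }[0,L],\qquad x_2^*=0\text{ on }[L-2,\infty),\qquad x_2^*(0)=\frac{f_1\theta_K}{2\beta}.
\end{equation}

\paragraph{Holding costs}
Let $M_1=2Lf_1+1$ and $M_2=M_1(1+2mM/\epsilon)$. Define $\bm c$ by
\[
\bm c^\top\bm x=x_2+M_1\bm w^\top\bm z+M_2\Big(\sum_{l\ge2}\frac{Q_l}{\mu_l}+\sum_{l\text{ transit}}x_l\Big).
\]
All holding costs are positive, because $Q_n$ contains every class. No parameter of the network depends on $\theta$.

Serving Class 1 moves the state in the direction $\bm d=(-1,1,0,\dots,0)$. The next lemma identifies the best state on a line in this direction.

\begin{lemma}\label{le:min}
For each $\theta\in[0,1]$, the trajectory $\bm x^*$ is the only optimal one from $\bm x^*(0)$. If $\alpha\ne0$ and $\bm x^*(0)+\alpha\bm d\ge\bm0$, then $V(\bm x^*(0)+\alpha\bm d)>V(\bm x^*(0))$.
\end{lemma}

\begin{proof}
Take any feasible trajectory from $\bm x^*(0)+\alpha\bm d$, where $\alpha=0$ is allowed. Then $\Delta Q_l(0)=0$ for $l\ge2$, and the signals satisfy the hypotheses of Lemma~\ref{le:sharp}. For a server $j$ other than Server 1, put $I_j=\sum_{l:\,s(l)=j}\Delta Q_l/\mu_l$. On $[0,T_0]$, this is the cumulative idle time of the server, so $I_j\ge0$. Let $\Pi=\sum_jI_j+\sum_{l\text{ transit}}x_l$. Then
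\begin{equation}\label{eq:diff}
\bm c^\top\Delta\bm x=\Delta x_2+M_1\bm w^\top\Delta\bm z+M_2\Pi.
\end{equation}

We first show that $\Pi$ bounds the violation of the equations. For $l\ge2$, let $R_l=\Delta Q_l/f_{g(l)}-\varphi_l(\Delta\bm z)$. Within a block, $R_l-R_{l-1}$ is zero at a store and equals $x_l/f_{g(l)}\le x_l$ at a transit class. By \eqref{eq:server}, the idle time of the block's server is a weighted average of values $R_l$ from that block. Hence $|R_l|\le\Pi$ for all $l\ge2$. For the server of row $j$, \eqref{eq:server} gives $I_j=\sum_{l:\,s(l)=j}\nu_lR_l+\epsilon[\bm E\bm z]_j$. So $|\bm E\bm z|\le2m\Pi/\epsilon$, and Lemma~\ref{le:sharp} yields
\begin{equation}\label{eq:w}
\int\bm w^\top\Delta\bm z\ge\|\Delta\bm z\|-\frac{2mM}{\epsilon}\|\Pi\|.
\end{equation}

We next bound the possible saving in Class 2. By \eqref{eq:first}, $\Delta x_2\ge0$ from time $L-2$ on, and $\Delta Q_1$ is nondecreasing on $[0,L]$. For $t\le L-2\le t'\le L-1$, it follows that $\Delta Q_1(t)\le\Delta Q_1(t')\le\Delta Q_2(t')$. Thus $\Delta x_2(t)\ge\Delta Q_2(t)-\Delta Q_2(t')$. Integrating over $t'$ and then over $t$ gives $\|(\Delta x_2)^-\|\le L\|\Delta Q_2\|$. From $|R_2|\le\Pi$, we have $|\Delta Q_2|\le f_1(|\Delta\bm z|+\Pi)$. Therefore
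\begin{equation}\label{eq:x2}
\int\Delta x_2\ge\|\Delta x_2\|-2Lf_1\big(\|\Delta\bm z\|+\|\Pi\|\big).
\end{equation}

Combining \eqref{eq:diff}, \eqref{eq:w} and \eqref{eq:x2}, we get
\[
\int\bm c^\top\Delta\bm x\ge\|\Delta x_2\|+\|\Delta\bm z\|+\|\Pi\|.
\]
If the right side is zero, then every $\Delta Q_l$ vanishes on $[0,T_0]$, and in particular $\alpha=0$. After $T_0$, the reference trajectory costs nothing, while every nonempty state has positive cost. Optimal trajectories exist by Theorem~\ref{th:upper}, so both claims follow.
\end{proof}

\subsection{Theoretical Results}

Our second main result turns the oscillation of $\theta_K$ into an oscillation of the optimal control on open sets of states.

\begin{theorem}\label{th:lower}
Let $b\ge4$ and $k\ge1$ be integers, and let $K=b^k-2$. There is a reentrant line with $24k+55$ servers, $O(bk)$ classes, positive holding costs and loads below one that has the following property. The interior of its state space contains disjoint open balls $\mathcal B_0,\dots,\mathcal B_{2^K}$ of equal radius, whose centers lie in this order on a line. From any state in $\mathcal B_i$, every optimal control satisfies, almost everywhere on some initial time interval,
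\[
u_1=1\ \text{ if $i$ is even},\qquad u_1=0\ \text{ if $i$ is odd}.
\]
\end{theorem}

\begin{proof}
We use the line constructed above. The control $u_l=\lambda/\mu_l$ is interior to $\mathcal U$ and has velocity zero, so $\mathcal P$ contains a neighborhood of $\bm0$. Any two states can thus be joined in time proportional to their distance. Hence $V$ is continuous on $\mathbb R^n_{\ge0}$.

Let $\delta=f_1\rho^K/(4\beta)$. Let $\bar{\bm x}(\theta)$ be the state on the line $\bm x^*(0)+\mathbb R\bm d$ that has $x_2=\delta$ and $x_1=T_0-\delta$. By Lemma~\ref{le:ref}(b), it is a nonconstant affine function of $\theta$. Put $\bm d_i=(-1)^i\delta\bm d$. By \eqref{eq:tent} and \eqref{eq:first}, at $\theta=i/2^K$ we have $\bm x^*(0)=\bar{\bm x}(\theta)+\bm d_i$. Lemma~\ref{le:min} then gives $V(\bar{\bm x}(\theta)+\bm d_i)<V(\bar{\bm x}(\theta))$.

Add the same small positive multiple of $\bm e$ to the states $\bar{\bm x}(i/2^K)$, and take the results as centers. By continuity, there are a radius and a number $\eta>0$ such that the balls are disjoint and, for all $\bm x\in\mathcal B_i$,
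\[
\bm x>\bm0,\qquad\bm x+\bm d_i>\bm0,\qquad V(\bm x+\bm d_i)\le V(\bm x)-\eta.
\]

Let $i$ be even, and take an optimal solution that starts in $\mathcal B_i$. Choose $t>0$ so small that the trajectory stays in $\mathcal B_i$ on $[0,t]$, that $\mu_1t\le\delta$, and that $t|\bm c^\top\bm d|<\eta/\delta$. Replace $u_1$ by $1$ on $[0,t]$. Server 1 has no other class, and each state moves by at most $\bm d_i$, so the result is feasible.

The state at time $t$ moves by $\alpha\bm d$, where $\alpha=\mu_1\int_0^t(1-u_1)\le\delta$. The running cost rises by at most $\alpha t|\bm c^\top\bm d|$. By convexity of $V$, the remaining cost falls by at least $\alpha\eta/\delta$. Optimality forces $\alpha=0$, as claimed. For odd $i$, replace $u_1$ by $0$ and argue in the same way.
\end{proof}

This limits every tree, regardless of how it is trained.

\begin{corollary}\label{co:tree}
For the line of Theorem~\ref{th:lower}, every optimal policy needs at least $2^K$ hyperplanes. Every tree that computes such a policy has more than $2^K$ leaves and depth greater than $K$. Both statements remain true if errors on a set of measure zero are allowed. For a state drawn uniformly from $\bigcup_i\mathcal B_i$, a tree with $\ell$ leaves outputs the optimal $u_1$ with probability at most $\frac12+\ell/2^{K+1}$.
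\end{corollary}

\begin{proof}
Translate all centers by the same vector, of length less than the radius. This gives $2^K+1$ collinear states on which the optimal $u_1$ alternates. For almost every translation, these states avoid the hyperplanes and the exceptional null set. A hyperplane then separates at most one consecutive pair, which gives the first bound.

A leaf is convex, so it receives a consecutive run of these states. If the run has length $j$, the leaf is correct on at most $(j+1)/2$ of them. The tree is therefore correct on at most $(2^K+1+\ell)/2$ states. This gives the bounds on leaves and depth. Averaging over the translation gives the bound on the probability.
\end{proof}

Together, the upper and lower bounds determine the worst case. For a given network, consider the least number of hyperplanes through the origin that separate an optimal policy, and the least depth of a tree that computes one. Let $\mathcal H(n,m)$ and $\mathcal D(n,m)$ be the maxima of these two numbers over all reentrant lines with at most $n$ classes and at most $m$ servers.

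\begin{theorem}\label{th:sharp}
There are absolute constants $m_0,C_1,C_2>0$ such that, for $m_0\le m\le n$, both $\mathcal D(n,m)$ and $\log_2\mathcal H(n,m)$ lie between
\[
(2n/m)^{C_1m}\qquad\text{and}\qquad(2n/m)^{C_2m}.
\]
Over all MFQNETs with at most $n$ classes, deterministic or robust, the worst-case depth is $2^{\Theta(n)}$ and the worst-case number of hyperplanes is $2^{2^{\Theta(n)}}$.
\end{theorem}

\begin{proof}
A reentrant line has $q\le3m$. The function $(15n/q)^{2q}$ increases for $q\le3n$, so Lemma~\ref{le:count} gives $N\le(5n/m)^{6m}\le(2n/m)^{18m}$. Since $n\le(2n/m)^m$, the upper bound follows from Theorem~\ref{th:upper}.

For the lower bound, choose $C$ such that the line of Theorem~\ref{th:lower} has at most $Ck$ servers and $Cbk$ classes. For $m\ge4C$, take $k=\lfloor m/(4C)\rfloor$ and $b=\lfloor4n/m\rfloor$. This line has at most $m$ servers and $n$ classes, and
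\[
K=b^k-2\ge b^{k/2}\ge(2n/m)^{m/(16C)}.
\]
Now apply Corollary~\ref{co:tree}. The last statement follows from the case $m=n$ and from the bound $N\le64^n$, which holds for all networks.
\end{proof}

\begin{remark}
The lower bound does not depend on heavy traffic or on long coefficients. By the choice of $\lambda$, all loads can be made arbitrarily close to $0$ or to $1$. The numbers $\beta$ and $1/\epsilon$, and the constant in \eqref{eq:group}, can be taken to be integers polynomial in $b$ and $k$. For $\lambda=1$, all rates and costs are then rationals with polynomially many digits. By Lemma~\ref{le:min}, the store of each pulse $\psi_l$ empties and refills about $K/2$ times on the unique optimal trajectory from $\bm x^*(0)$.
\end{remark}

\begin{remark}
The balls in Theorem~\ref{th:lower} are extremely small, and so is the cost of a wrong decision in them. The theorem concerns exact optimality. It is consistent with the high test accuracy that \citet{BK} report on random instances, and it does not rule out small trees that are nearly optimal.
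\end{remark}

\section{Conclusions}\label{sec:conc}

We proved a quantitative form of the hyperplane theorem for MFQNET control and showed that it is sharp up to the constants in the exponents. Exact tree policies of polynomial depth exist when the numbers of servers and of arrival streams are fixed. In general, exponential depth and doubly exponentially many hyperplanes are both sufficient and necessary, even for reentrant lines. We leave open whether the dependence on the number of arrival streams is needed when there are far more streams than servers.

\begin{thebibliography}{99}

\bibitem[Anderson et~al.(1983)]{ANP}
E.~J. Anderson, P.~Nash, and A.~F. Perold. Some properties of a class of continuous linear programs. \emph{SIAM J. Control Optim.}, 21:758--765, 1983.

\bibitem[Avram et~al.(1995)]{ABR}
F.~Avram, D.~Bertsimas, and M.~Ricard. Fluid models of sequencing problems in open queueing networks: An optimal control approach. In \emph{Stochastic Networks}, pages 199--234. Springer, 1995.

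\bibitem[Bemporad et~al.(2002)]{BMDP}
A.~Bemporad, M.~Morari, V.~Dua, and E.~N. Pistikopoulos. The explicit linear quadratic regulator for constrained systems. \emph{Automatica}, 38:3--20, 2002.

\bibitem[Bertsimas and Kim(2023)]{BK}
D.~Bertsimas and C.~W. Kim. Optimal control of multiclass fluid queueing networks: A machine learning approach. arXiv:2307.12405, 2023.

\bibitem[Bertsimas et~al.(2015)]{BNP}
D.~Bertsimas, E.~Nasrabadi, and I.~C. Paschalidis. Robust fluid processing networks. \emph{IEEE Trans. Automat. Control}, 60:715--728, 2015.

\bibitem[Dantzig(1963)]{Dantzig}
G.~B. Dantzig. \emph{Linear Programming and Extensions}. Princeton University Press, 1963.

\bibitem[Fleischer and Sethuraman(2005)]{FS}
L.~Fleischer and J.~Sethuraman. Efficient algorithms for separated continuous linear programs: The multicommodity flow problem with holding costs and extensions. \emph{Math. Oper. Res.}, 30:916--938, 2005.

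\bibitem[Guyard et~al.(2026)]{Guyard}
T.~Guyard, C.~Oliveira, M.~Schiffer, E.~Uchoa, and T.~Vidal. Linear decision tree policies for integer linear programs. arXiv:2605.02582, 2026.

\bibitem[Kane et~al.(2018)]{KLM}
D.~M. Kane, S.~Lovett, and S.~Moran. Generalized comparison trees for point-location problems. In \emph{ICALP}, 2018. arXiv:1804.08237.

\bibitem[Kozlov et~al.(1980)]{KTK}
M.~K. Kozlov, S.~P. Tarasov, and L.~G. Khachiyan. The polynomial solvability of convex quadratic programming. \emph{USSR Comput. Math. Math. Phys.}, 20(5):223--228, 1980.

\bibitem[Meyn(2007)]{Meyn}
S.~Meyn. \emph{Control Techniques for Complex Networks}. Cambridge University Press, 2007.

\bibitem[Murty(1980)]{Murty}
K.~G. Murty. Computational complexity of parametric linear programming. \emph{Math. Program.}, 19:213--219, 1980.

\bibitem[Papadimitriou and Tsitsiklis(1999)]{PT}
C.~H. Papadimitriou and J.~N. Tsitsiklis. The complexity of optimal queuing network control. \emph{Math. Oper. Res.}, 24:293--305, 1999.

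\bibitem[Pullan(1995)]{Pullan}
M.~C. Pullan. Forms of optimal solutions for separated continuous linear programs. \emph{SIAM J. Control Optim.}, 33:1952--1977, 1995.

\bibitem[Shindin and Weiss(2014)]{SW14}
E.~Shindin and G.~Weiss. Symmetric strong duality for a class of continuous linear programs with constant coefficients. \emph{SIAM J. Optim.}, 24:1102--1121, 2014.

\bibitem[Shindin and Weiss(2020)]{SW20}
E.~Shindin and G.~Weiss. A simplex-type algorithm for continuous linear programs with constant coefficients. \emph{Math. Program.}, 180:157--201, 2020.

\bibitem[Telgarsky(2016)]{Telgarsky}
M.~Telgarsky. Benefits of depth in neural networks. In \emph{COLT}, 2016.

\bibitem[Weiss(1999)]{Weiss99}
G.~Weiss. An algorithm for minimum wait draining of a two-station fluid re-entrant line. \emph{Ann. Oper. Res.}, 92, 1999. doi:10.1023/A:1018907403413.

\bibitem[Weiss(2008)]{Weiss08}
G.~Weiss. A simplex based algorithm to solve separated continuous linear programs. \emph{Math. Program.}, 115:151--198, 2008.

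\end{thebibliography}

\end{document}
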